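\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}

\title{A direct approach to the hardness of scenario filtering\\ in portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Scenario Filtering model of Puerto, Rodr\'iguez-Madrena, Ricca and Scozzari selects a
Mean-Variance portfolio while discarding a prescribed number of observations. Its authors proved
that deciding feasibility is NP-hard if the target return must be met exactly, and also if the
asset weights are bounded from above. Both of their proofs rely on the Partition problem with
parts of equal cardinality.

In this paper we prove each statement in a few lines, without assuming the hardness of any
numerical problem. The first follows from the uniqueness of binary expansions. The second uses
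only the signs of the returns and the number of edges of a clique. This last argument also gives
a stronger conclusion: hardness holds in the strong sense, with two return values and one upper
bound common to all assets.
\end{abstract}

\noindent\textbf{Keywords} Portfolio selection, Scenario filtering, Computational complexity.

\section{Introduction and motivation}

The Mean-Variance model of Markowitz \cite{Markowitz} is usually fitted to historical returns,
and a few extreme observations can have a large effect on the resulting portfolio. For this
reason, Puerto et al.\ \cite{Puerto} let the model discard $K$ of the $T$ observed scenarios.
Their main theoretical result \cite[Propositions 1 and 2]{Puerto} is that even deciding
feasibility is NP-hard in each of two variants: (i) the expected return has to equal its target;
(ii) the asset weights have positive upper bounds. We know of no other proof of this result.

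In \cite{Puerto} the authors start from the NP-completeness of splitting numbers
$a_1,\ldots,a_n$ into two groups with the same sum and the same cardinality. Variant (i) contains
this problem almost literally, so the work lies in the cited result. The textbook route to that
result encodes 3-Dimensional Matching in blocks of digits, wide enough to prevent carries, and
adds two balancing numbers to obtain Partition \cite[Section 3.1.5]{GJ}. A further step makes the
cardinalities equal. For variant (ii), the authors also normalize the $a_j$, use them as upper
bounds, and introduce the returns $1/a_j$ and $-(K-1)/a_j-K\varepsilon$. Computing the filtered
means then leads to a bilinear inequality with a penalty term, which forces each weight to be
either $0$ or $a_j$.

In this paper we show that these steps can be avoided, because the constraints of the model
already do the necessary counting. In variant (i), the fixed number of retained scenarios rules
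out carries, even in base two. One short reduction therefore replaces the whole chain above. In
variant (ii), a common upper bound $1/h$ obliges the investor to hold at least $h$ assets. This
gives a reduction in which no mean has to be computed.

The ingredients are classical. Encoding sets by the digits of integers goes back to Karp's
reduction from Exact Cover to Knapsack \cite{Karp}, and it is a standard fact that a carry lowers
the digit sum. Detecting a clique as $\binom K2$ edges on $K$ vertices, through the incidence
matrix, is the device in Johnson's hardness proof for balanced bicliques \cite{Johnson}. Another
reduction from Clique to a joint choice of rows and columns appears in
\cite[Proposition 1]{LiXie}. Our contribution is the use of these devices in the filtering model.

Section 2 recalls the model. Section 3 contains the two proofs, and Section 3.1 adds some
observations on their strength. Section 4 concludes.

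\section{The Scenario Filtering model: Notation and definitions}

An instance consists of rational rates of return $r_{jt}$, for assets $j=1,\ldots,n$ and
scenarios $t=1,\ldots,T$, a rational target $\mu_0$, and an integer $K$ with $0\le K<T$. We
describe a filtering by the set $F$ of the $K$ discarded scenarios; in terms of the binary
variables of \cite{Puerto}, $F=\{t:z_t=1\}$. The \emph{filtered expected return} of a portfolio
$x$ is
\begin{equation}\label{mean}
\tilde\mu(x,F)=\frac1{T-K}\sum_{t\notin F}\sum_{j=1}^n r_{jt}x_j ,
\end{equation}
and the model minimizes the variance over the retained scenarios:
\begin{align}
\min\quad & \frac1{T-K}\sum_{t\notin F}\Big(\sum_{j=1}^n r_{jt}x_j-\tilde\mu(x,F)\Big)^2
 \tag{P}\label{P}\\
\text{s.t.}\quad & \tilde\mu(x,F)\ge\mu_0 \notag\\
& \sum_{j=1}^n x_j=1 \notag\\
& x_j\ge0\qquad j=1,\ldots,n \notag\\
& F\subseteq\{1,\ldots,T\},\quad |F|=K. \notag
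\end{align}
Variant (i) replaces the first constraint by $\tilde\mu(x,F)=\mu_0$. Variant (ii) keeps the
inequality and adds $x_j\le u_j$, $j=1,\ldots,n$, where the rationals $u_j>0$ are part of the
input.

\section{The direct approach}

We use the following two NP-complete problems \cite[problems SP2 and GT19]{GJ}, and no other
result.
\begin{itemize}
\item \emph{Exact Cover by 3-Sets.} Given three-element subsets $S_1,\ldots,S_T$ of
$\{0,\ldots,3m-1\}$, decide whether $m$ of them are pairwise disjoint, and hence cover this set.
\item \emph{Clique.} Given a simple graph with $T$ vertices and $n$ edges, and an integer $K$,
decide whether some $K$ vertices are pairwise adjacent.
\end{itemize}
We assume $1\le m<T$ in the first problem, and $n\ge1$ and $2\le K<T$ in the second, since all
other instances can be decided by inspection. Both constructions below take polynomial time.

\begin{prop}\label{exact}
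Deciding whether Problem \eqref{P} has a feasible solution with $\tilde\mu(x,F)=\mu_0$ is
NP-hard, even for a single asset.
\end{prop}

\begin{proof}
Given an instance of Exact Cover by 3-Sets, take one asset with returns
$r_{1t}=\sum_{i\in S_t}2^i$, and let $K=T-m$ and $\mu_0=(2^{3m}-1)/m$. As $x_1=1$, the return
constraint reads
\[
\sum_{t\notin F}\ \sum_{i\in S_t}2^i=2^0+2^1+\cdots+2^{3m-1}.
\]
This holds if the $m$ retained sets are pairwise disjoint. Otherwise, two of the $3m$ terms on the
left coincide. Repeatedly merging two equal terms then writes the left side as a sum of fewer than
$3m$ distinct powers of two, so the equation fails by the uniqueness of binary expansions.
\end{proof}

\begin{prop}\label{bounds}
Deciding whether Problem \eqref{P} has a feasible solution with $x_j\le u_j$, $j=1,\ldots,n$, for
given $u_j>0$, is NP-hard, even if all the $u_j$ are equal and the returns take only two values.
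\end{prop}

\begin{proof}
Given an instance of Clique, take the edges as assets and the vertices as scenarios. Let
$r_{jt}=-\frac12$ if $t$ is an endpoint of $j$, and $r_{jt}=0$ otherwise. Let $\mu_0=0$ and
$u_j=1/\binom K2$ for all $j$.

No term of \eqref{mean} is positive, so $\tilde\mu(x,F)\ge0$ holds exactly when $x$ invests only
in edges with both endpoints in $F$. Under the upper bounds, such a portfolio exists exactly when
there are at least $\binom K2$ of these edges. Since $|F|=K$, this says that $F$ is a clique.
\end{proof}

This completes the proof of the result of \cite{Puerto}.

\subsection{The strength of the two reductions}

The second reduction gives more than NP-hardness, with no further work.

\begin{cor}
Deciding feasibility in variant (ii) is strongly NP-hard, and it is W[1]-hard with respect to the
number $K$ of filtered scenarios.
\end{cor}

\begin{proof}
All numerators and denominators in the proof of Proposition \ref{bounds} are at most $T^2$ in
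absolute value. Moreover, $K$ is the size of the clique sought, and Clique is W[1]-hard with
respect to this parameter \cite{DF}.
\end{proof}

We remark that the large returns in Proposition \ref{exact} cannot be replaced by polynomially
bounded integers, unless $\mathrm{P}=\mathrm{NP}$. Indeed, suppose that the returns are integers
with $|r_{jt}|\le M$, and write $s_j(R)=\sum_{t\in R}r_{jt}$. If $R$ is the set of retained
scenarios, the attainable values of $(T-K)\tilde\mu$ are the convex combinations of the $s_j(R)$.
Thus variant (i) is feasible if and only if
\[
|R|=T-K\qquad\text{and}\qquad s_i(R)\le(T-K)\mu_0\le s_j(R)
\]
for some set $R$ and some assets $i,j$, possibly equal. For fixed $i,j$, the triple
$(|R|,s_i(R),s_j(R))$ takes at most $(T+1)(2TM+1)^2$ values. Adding the scenarios one at a time
lists all of them in time polynomial in $T$ and $M$. This explains why the two variants are best
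handled by different reductions.

\section{Conclusions}

Both hardness statements for the Scenario Filtering model follow directly from standard
combinatorial problems. With an exact target, the retained scenarios of a single asset form an
exact cover. With upper bounds, the discarded scenarios form a clique. The second reduction also
shows that the difficulty does not depend on large numbers or on unequal bounds: it is already
present when each asset loses value in two periods and keeps its price in all the others.

\end{document}
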